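# Unique continuation from the wall for the Prandtl system with Gevrey pressure and suction, and approximate controllability for a linearized Crocco equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a smooth solution of the two-dimensional unsteady Prandtl system is determined by its wall shear stress, provided that the pressure gradient and the suction velocity are prescribed and of Gevrey class 2. The result is local in time and along the wall. It requires no monotonicity, no initial or inflow data, and no condition at infinity. The main step is a regularity theorem: such a solution is Gevrey 2 in the tangential variables, and analytic in the normal variable, above every point where the wall shear is nonzero and the velocity profile has only nondegenerate critical points. We then linearize the Crocco equation about a smooth monotone flat-plate flow, with Gevrey 2 suction and suitable bounds on two tangential derivatives. The linearized equation is approximately controllable by suction, in arbitrarily short time, above the controlled part of the wall.

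**Keywords:** Prandtl system; Crocco equation; degenerate parabolic equations; unique continuation; approximate controllability; Gevrey regularity

**AMS Subject Classifications:** 35K65; 35B60; 76D10; 93B05; 35H10

## 1. Introduction

The flow of a slightly viscous fluid near a wall is described by the Prandtl system
$$
\begin{cases}
u_t+uu_x+vu_y-u_{yy}=-P(t,x),\qquad u_x+v_y=0 &\text{in }\mathcal O\times(0,h),\\
u=0,\qquad v=\beta(t,x)&\text{on }\mathcal O\times\{0\}.
\end{cases}\tag{1.1}
$$
Here $\mathcal O$ is an open set of the $(t,x)$-plane, $0<h\le\infty$, $P$ is the pressure gradient and $\beta$ is the suction velocity. The quantity measured at the wall is the shear stress
$$\tau(t,x)=u_y(t,x,0).$$
When $u_y>0$, taking $u$ as an independent variable turns (1.1) into a degenerate parabolic equation, the Crocco equation [20].

The linearization of that equation [2] is one of the original motivations for the control theory of degenerate parabolic operators. Cannarsa, Tort and Yamamoto [4] studied the model $\partial_t-\partial_x(x^\alpha\partial_x)$, $0\le\alpha<1$. They proved unique continuation from Cauchy data at $x=0$ and deduced approximate boundary controllability. Null controllability of this model, and its cost, were obtained later in [10, 3], and rough time-independent coefficients were treated in [14]. For a Crocco-type model with constant coefficients, regional null controllability was proved in [15].

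For the boundary layer itself, the question of [4] becomes: *do the Cauchy data at the wall determine the flow?* We know of no earlier answer for smooth unsteady solutions, even monotone ones. There are two obstacles.

First, there is no diffusion along the wall, and the time-like direction $\partial_t+u\partial_x$ changes with the height. The usual parabolic Carleman estimates therefore do not apply. The Cauchy problem in the $y$-direction can be solved in the Gevrey class 2, but the known smoothing results do not reach this class. Local regularity of Gevrey order 3 for Fokker–Planck equations is proved in [5]. Order $3(1+\sigma)$ in $x$, for monotone Prandtl flows with $u_y\approx(1+y)^{-\sigma}$, is proved in [13]. Smoothness up to the wall of local weak solutions in the monotone class is proved in [11].

Second, a profile $u(t,x,\cdot)$ may have critical points, as it does in reversed flow. The Crocco transformation then fails, and the linearized evolution is ill-posed in Sobolev spaces [8]. In the existence theory for such flows [9, 6], Gevrey regularity is assumed of the initial data.

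We assume that $P$ and $\beta$ are of Gevrey class 2. This includes analytic data, and in particular the impermeable flat plate $P=\beta=0$. We prove the following.

- Two smooth solutions of (1.1) with the same $P$, $\beta$ and $\tau$ on $\mathcal O$ coincide on $\mathcal O\times[0,h)$. Nothing is assumed about their profiles. Where $\tau\neq0$, there is a version for measurable sets (Theorem 3.1).
- Every smooth solution is Gevrey 2 in $(t,x)$ and analytic in $y$ above any point where $\tau\ne0$ and the critical points of the profile are nondegenerate. The index 2 is optimal (Theorem 2.2 and Corollary 2.3).
- The Crocco equation, linearized about a smooth monotone flat-plate flow satisfying the bounds (4.1), is approximately controllable by suction above the controlled part of the wall (Theorem 4.2).

The proofs adapt several known ideas. Solving a parabolic equation sideways in the class 2, and deducing uniqueness by duality, go back to Holmgren and Gevrey; the same series underlie [14]. Our induction on nested domains follows [17]. In monotone regions we differentiate along vector fields whose commutator with the normal derivative is a multiple of the transport field. This is in the spirit of Tartakoff's localization [21]. At critical points we take the vorticity as a coordinate and use an indefinite energy whose dissipation has a sign. The cancellation behind it is related to the hydrostatic energies of [16, 9]. Finally, we exclude infinitely flat profiles by restricting (1.1) to a moving vertical line. A fixed line was used in [7], for a different purpose.

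Section 2 contains the Gevrey estimates. Section 3 derives unique continuation from them. Section 4 treats the control problem.

## 2. Gevrey estimates with height-dependent vector fields

We write $X=(t,x)$, $D=(\partial_t,\partial_x)$ and $\omega=u_y$. *Smooth* means $C^\infty$, up to the wall. The class $G^2$ consists of the functions that locally satisfy $|\partial^\alpha f|\le C^{1+|\alpha|}|\alpha|!^2$ in all their variables. It is stable under differentiation, products, composition and local inversion [12].

A function $f(X,\sigma)$ is *of class $\mathcal G$* if, locally,
$$|\partial_\sigma^kD^\alpha f|\le C_0^{1+k+|\alpha|}\,k!\,|\alpha|!^2 .\tag{2.1}$$
Such a function belongs to $G^2$ and is analytic in $\sigma$.

We shall meet several systems of the form
$$a_\sigma=F(a,b),\qquad b_\sigma=H(a,b,Da),\tag{2.2}$$
where $a,b$ are vectors and $F,H$ are polynomials with coefficients depending on $(X,\sigma)$. Data at $\sigma=\sigma_0$ determine a unique formal solution in powers of $\sigma-\sigma_0$. Its coefficients at $X$ depend only on the Taylor series of the data at $X$. The Prandtl system has this form, with $\sigma=y$, $a=u$, $b=(\omega,v)$ and data $(0,\tau,\beta)$ at the wall.

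**Lemma 2.1.** *Let $B$ be a disc and $I$ a compact interval, and let the coefficients of (2.2) satisfy (2.1) on $B\times I$.*

*(i) Suppose that data at $\sigma_0\in I$ satisfy (2.1) with $k=0$ on $B$. Then the formal solution converges to a solution of class $\mathcal G$ for $\sigma\in I$, $|\sigma-\sigma_0|\le\delta$. Here $\delta>0$ depends only on $C_0$ and on the form of the system.*

*(ii) A smooth solution that satisfies (2.1) with $k=0$ on $B\times I$ is of class $\mathcal G$.*

*Proof.* We may assume $C_0\ge1$. Fix $(X_0,\sigma_0)$. For a power series $\Phi(\sigma,z)$ with nonnegative coefficients, write $f\prec\Phi$ if
$$|\partial_\sigma^kD^\alpha f(X_0,\sigma_0)|\le\partial_\sigma^k\partial_z^{2|\alpha|}\Phi(0,0)\qquad\text{for all }k,\alpha .$$
This relation is preserved by sums. It is preserved by products because $\binom mj\le\binom{2m}{2j}$. Moreover, $f\prec\Phi$ implies $Df\prec\Phi_{zz}$.

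The coefficients and the data are dominated by $\Theta=C_0/(1-C_0(\sigma+z))$. Replace them by $\Theta$, and replace each component of $D$ by $\partial_z^2$. This gives a system
$$\Phi_\sigma=\tilde F(\Phi,\Psi),\qquad\Psi_\sigma=\tilde H(\Phi,\Psi,\Phi_{zz}).$$
With $\Phi_z$ as an additional unknown it is of first order. By the Cauchy–Kovalevskaya theorem it has an analytic solution, whose Taylor coefficients are nonnegative. Induction on $k$ gives $a\prec\Phi$ and $b\prec\Psi$. Hence the formal derivatives at $(X_0,\sigma_0)$ are bounded by $C^{1+k+|\alpha|}k!\,(2|\alpha|)!$, uniformly in $(X_0,\sigma_0)$. Both assertions follow. ∎

### 2.1. Statement of the regularity theorem

**Theorem 2.2.** *Let $P,\beta\in G^2(\mathcal O)$, and let $(u,v)$ be a smooth solution of (1.1). Let $X_0\in\mathcal O$ and $0\le h'<h$. Suppose that*
$$|u_y(X_0,y)|+|u_{yy}(X_0,y)|>0\qquad\text{for }0\le y\le h',$$
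*and that either $\tau(X_0)\ne0$, or $\tau\equiv0$ near $X_0$. Then $u$ and $v$ are of class $\mathcal G$ near $\{X_0\}\times[0,h']$.*

Before the proof we record a consequence, which shows that the index 2 cannot be lowered.

**Corollary 2.3.** *Let $P,\beta\in G^2(\mathcal O)$. A function $\tau$ with $\tau(X_0)\neq0$ is the wall shear of a smooth solution defined near $(X_0,0)$ if and only if $\tau\in G^2$ near $X_0$.*

*Proof.* Necessity is Theorem 2.2 with $h'=0$. Sufficiency is Lemma 2.1(i). ∎

### 2.2. Reduction to two local results

Let $K=\partial_t+u\partial_x+v\partial_y-\partial_y^2$. Then $Ku=-P$ and $K\omega=0$.

Suppose that $K\sigma=-b(X)$ and $\sigma_y\neq0$, and use $(X,\sigma)$ as coordinates. Put $w=\sigma_y$ and $\rho=1/w=y_\sigma$. In these coordinates
$$K=\partial_t+u\partial_x-b\,\partial_\sigma-w^2\partial_\sigma^2 .$$
Applying $K$ to the function $y$ gives
$$v=y_t+uy_x-b\rho+w_\sigma.\tag{2.3}$$
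Incompressibility becomes $v_\sigma=u_\sigma y_x-\rho u_x$. Differentiating (2.3) in $\sigma$, we find
$$\rho_t+(u\rho)_x-b\rho_\sigma+w_{\sigma\sigma}=0.\tag{2.4}$$

Where $u_y\ne0$ we take the Crocco variable $\sigma=\eta=u$, so that $b=P$. With $q=P\rho-w_\eta+\beta$, equation (2.4) becomes
$$q_\eta=Y\rho,\qquad\rho_\eta=\rho^2(q-\beta)-P\rho^3,\qquad Y=\partial_t+\eta\partial_x.\tag{2.5}$$
By (2.3), $q=0$ at the wall.

**Proposition 2.4.** *Let $P,\beta\in G^2$. Let $(\rho,q)$, with $\rho\neq0$, be a smooth solution of (2.5) either in a neighbourhood of a point, or in a one-sided neighbourhood $\{\eta\ge0\}$ of a point $(X_0,0)$. In the second case suppose that $q=0$ for $\eta=0$. Then $\rho$ and $q$ are of class $\mathcal G$ near that point.*

Where $u_{yy}\neq0$ we take $\sigma=\omega$, so that $b=0$. We obtain
$$u_\sigma=\sigma\rho,\qquad\rho_t+(u\rho)_x+w_{\sigma\sigma}=0,\qquad u_t+uu_x+P=w^2u_{\sigma\sigma}=w-\sigma w_\sigma.\tag{2.6}$$

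**Proposition 2.5.** *Let $P\in G^2$, and let $u$, $\rho$, $w=1/\rho$ be smooth and solve (2.6) near $(X_0,0)$. If they belong to $G^2$ where $\sigma\neq0$, then they are of class $\mathcal G$ near $(X_0,0)$.*

*Proof of Theorem 2.2, assuming the propositions.* Consider an interior point where $(u_y,u_{yy})\neq0$. We claim that, in one of the two charts, $u$ and $\rho$ are $G^2$ functions of $(X,\sigma)$ near this point.

If $u_y\neq0$, this is Proposition 2.4. Otherwise use $\sigma=\omega$. At points of this chart with $\sigma\neq0$, Proposition 2.4 shows that $\omega$ is a $G^2$ function of $(X,u)$, with $\partial\omega/\partial u=u_{yy}/u_y\neq0$. By inversion, $u$ is a $G^2$ function of $(X,\sigma)$ there, and so are $\rho=u_\sigma/\sigma$ and $w$. Proposition 2.5 now proves the claim.

Call a height $y$ *good* if $u$ is a $G^2$ function of the original variables near $(X_0,y)$. We first find good heights.

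- Suppose $\tau(X_0)\ne0$. Changing the signs of $x,u,P$ if necessary, we may assume $\tau(X_0)>0$. By Proposition 2.4, $y=\int_0^\eta\rho$ is of class $\mathcal G$ up to $\eta=0$. Its Taylor series in $\eta$ extends it across $\eta=0$. Inversion shows that $0$ is good.
- Suppose $\tau\equiv0$ near $X_0$. Lemma 2.1(i) gives a solution of class $\mathcal G$ for small $y\le0$ with data $(0,0,\beta)$. It has the same Taylor series at the wall as $(u,v)$, so the two form a smooth solution across $y=0$. Small negative heights are good, and $(X_0,0)$ is now an interior point.

The set of good heights is open. Suppose that $y_*$ is the first height in $[0,h']$ that is not good, and take the chart of the claim at $(X_0,y_*)$. Let $\sigma_1$ be the value of $\sigma$ at a slightly lower point $(X_0,y_1)$. Since $y_1$ is good, the implicit function theorem gives $y(\cdot,\sigma_1)\in G^2$. Therefore
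$$y(X,\sigma)=y(X,\sigma_1)+\int_{\sigma_1}^\sigma\rho(X,\sigma')\,d\sigma'$$
belongs to $G^2$. By inversion $y_*$ is good, a contradiction.

Thus $u$ and $v=\beta-\int_0^yu_x$ belong to $G^2$ near $\{X_0\}\times[0,h']$. Lemma 2.1(ii) completes the proof. ∎

### 2.3. Norms and products

Both propositions are proved by induction on the number of tangential derivatives, in the following setting.

Let $B_s=\{|X-X_0|<sr\}$, and let $I$ be a bounded interval. The solution is smooth on $\overline{B_1\times I}$. We are given a weight $0<d(\sigma)\le1$ and two vector fields $M_1,M_2$ in the $X$ variables. Their coefficients depend only on $\sigma$ and are $O(d^2)$. We write $M^jf$ for the symmetric array $(M_{i_1}\cdots M_{i_j}f)$, with its Euclidean norm. Thus $|M^jf|\le(Cd^2)^j|D^jf|$.

For $\frac12\le s<1$ and a large parameter $L$, set
$$\|F\|_s=\|d^{-8}F\|_{L^2(B_s\times I)},\qquad|F|_s=\sup_{B_s\times I}|F|,$$
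$$\lambda=\frac L{1-s},\qquad m_j=\lambda^{2(j-8)_+}\,j!^2 .$$
The induction step will concern an order $n\ge n_0:=200$. **The constants $C$ are independent of $n$, $j$, $s$ and $L$.**

We say that $f$ has property (P) if
$$\|M^jf\|_s\le Cm_j\qquad\text{for }8<j<n\text{ and all }s.$$
It has property (P′) if, in addition, $|M^jf|_s\le Cm_{j+3}$ for $j+3<n$ and all $s$. For $j\le8$ the latter bound is automatic. For larger $j$ we shall use the Sobolev inequality
$$|F|_s\le C\sum_{a\le2}\big(\|D^aF\|_{L^2(B_s\times I)}+\|\partial_\sigma D^aF\|_{L^2(B_s\times I)}\big).\tag{2.7}$$
For large $L$, the given functions $P$ and $\beta$ have (P′), and $\|M^nP\|_s+\|M^n\beta\|_s\le\lambda^{-2}m_n$.

**Lemma 2.6.** *Let $n\ge n_0$, $N\in\{n,n+1\}$ and $2\le p\le4$. Suppose that $f_1$ has (P) and $f_2,\dots,f_p$ have (P′). Let $E$ be the sum of the terms in the Leibniz expansion of $M^N(f_1\cdots f_p)$ in which every factor carries fewer than $n$ derivatives. Then $\|E\|_s\le C\lambda^{-2}m_n$.*

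*Proof.* We have
$$|E|\le\sum\frac{N!}{j_1!\cdots j_p!}\prod_l|M^{j_l}f_l|,$$
where the sum is over $j_1+\dots+j_p=N$ with all $j_l<n$. Put $k=N-\max j_l$, so that $k\le3N/4$.

There are boundedly many terms with $k\le30$. In such a term all factors but one are bounded, by smoothness. Put $e=n-N+k$. Then $e\ge1$ and $k\le2e$, so the norm of the term is at most
$$CN^km_{n-e}\le CN^k(n\lambda)^{-2e}m_n\le C\lambda^{-2}m_n .$$

Now let $k>30$. Use the norm $\|\cdot\|_s$ on the first factor if $j_1>8$, and on the factor of highest order otherwise. Use the supremum on the other factors. Each factor is then bounded by
$$Cm_{j_l+3}\le CN^6\lambda^{2(j_l-5)_+}j_l!^2 .$$
At least two indices exceed $10$, so $\sum(j_l-5)_+\le N-10\le n-9$. Also $\prod j_l!\le k!\,(N-k)!$. The norm of the term is therefore at most
$$C\lambda^{-2}m_nN^{26}\binom Nk^{-1}.$$
Since $30<k\le N-30$, we have $\binom Nk\ge N^{30}/C$. There are at most $(N+1)^3$ terms, and the lemma follows. ∎

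For the induction step we put
$$\Lambda=n\lambda,\qquad[F]_\nu=\sup_{1/2\le s<1}\frac{\Lambda^\nu\|F\|_s}{m_n}.$$
All the brackets used below are finite, by smoothness. Note that
$$m_{n-1}=\Lambda^{-2}m_n,\qquad n\le\Lambda/L,\qquad\Lambda\ge L.$$

Given $s$, let $s'=s+(1-s)/n$. Choose $\chi\in C_c^\infty(B_{s'})$ with $0\le\chi\le1$, $\chi=1$ on $B_s$ and $|D\chi|\le C\Lambda/L$. Passing from $s$ to $s'$ changes $\Lambda$ and $m_n$ by bounded factors, so
$$\|F\|_{s'}\le C[F]_\nu\Lambda^{-\nu}m_n .$$
We abbreviate $\|\cdot\|_{s'}$ to $\|\cdot\|$.

### 2.4. Proof of Proposition 2.4

The change $(x,\eta)\mapsto(x-\eta_0t,\eta-\eta_0)$ preserves the form of (2.5). We may thus assume that the point is $(X_0,0)$. We take $I=(-r,r)$ in the first case and $I=(0,r)$ in the second, with $r$ small.

*Step 1: the vector fields.* Define
$$d=1-\frac{\eta^2}{r^2},\qquad\kappa=d^3\exp\Big(i\log\frac{r+\eta}{r-\eta}\Big),\qquad M_1+iM_2=\kappa'Y-\kappa\,\partial_x .$$
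Then $|\kappa'|\le Cd^2$, $|\kappa''|\le Cd$ and $\kappa'/\kappa=(3d'+2i/r)/d$. Take the imaginary part and then the real part of $(M_1f+iM_2f)/\kappa$. For real $f$ this gives
$$d^2|Yf|+d^3|Df|\le C|Mf|.\tag{2.8}$$

The fields $M_i$, $Y$ and $D$ commute with each other. Since $[\partial_\eta,Y]=\partial_x$, we have $[\partial_\eta,M_i]=\gamma_iY$, where $\gamma_1+i\gamma_2=\kappa''$. Hence
$$\partial_\eta M^jf=M^jf_\eta+j\,\mathrm{Sym}(\gamma\otimes YM^{j-1}f).\tag{2.9}$$
The last term is bounded by $Cjd\,|YM^{j-1}f|$. By (2.8), it is also bounded by $Cjd^{-1}|M^jf|$.

*Step 2: the induction.* We claim that, for $L$ large,
$$\|M^jq\|_s+\|M^j\rho_\eta\|_s+\|d^{-1}M^j\rho\|_s\le m_j\qquad\text{for all }j>8\text{ and all }s.\tag{2.10}$$
This holds for $j<n_0$ if $L$ is large, because $m_j\ge L^2$. Assume it for $j<n$, where $n\ge n_0$.

For $a\le2$, (2.8) and (2.9) give
$$|D^aM^jf|+|\partial_\eta D^aM^jf|\le Cd^{-6}|M^{j+a}f_\eta|+Cjd^{-7}|M^{j+a}f|.$$
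Also $|M^{j+a}q_\eta|=|YM^{j+a}\rho|\le Cd^{-2}|M^{j+a+1}\rho|$. By (2.7), $\rho$ and $q$ have (P′).

Set
$$Q=M^nq,\qquad S=M^n\rho_\eta,\qquad R=M^n\rho,\qquad A=[Q]_0+[S]_0+[d^{-1}R]_0 .$$
We must show that $A\le1$. Let $Q',S',R'$ be the corresponding arrays of order $n-1$. By the induction hypothesis,
$$[Q']_2\le1,\qquad[S']_2\le1,\qquad[d^{-1}R']_2\le1 .$$
Lemma 2.6 and the second equation of (2.5) give
$$[S-\rho^2Q]_0\le C[R]_0+CL^{-2}.\tag{2.11}$$
The integrations by parts in $\eta$ below produce no boundary terms. At $\eta=\pm r$ the arrays vanish to high order, and at the wall $Q$ and $Q'$ vanish.

*Step 3: the transport derivative.* Let $Z=d\,YR'$. By (2.5) and (2.9),
$$YR'=\partial_\eta Q'+O(nd^{-1}|Q'|).\tag{2.12}$$
Apply (2.9) to $f=Y\rho$, for which $f_\eta=Y\rho_\eta+\rho_x$, and use (2.8). This gives
$$d^2|\partial_\eta YR'|\le C\big(|S|+d^{-1}|R|+n|Z|\big).$$
Multiply (2.12) by $d^{-14}YR'$ and integrate by parts in $\eta$. We get
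$$\|Z\|_s^2\le C\|Q'\|_s\big(\|S\|_s+\|d^{-1}R\|_s+n\|Z\|_s\big),$$
and therefore
$$[Z]_1\le C(1+A).\tag{2.13}$$

*Step 4: a gain for $R$.* We first show that, for small $\varepsilon>0$ and for $V$ supported in $X\in B_{s'}$,
$$\|d^{-1}MV\|\le C\big(\varepsilon^{-1}\|d\,YV\|+\varepsilon\|\partial_\eta MV\|\big).\tag{2.14}$$
Take the Fourier transform in $X$, and fix a frequency $(\xi_0,\xi)$ with $\xi\neq0$. We have
$$|\widehat{MV}|\le C\big(d^2|\xi_0+\eta\xi|+d^3|\xi|\big)|\hat V| .$$
Let $\Sigma=\{\eta\in I:|\eta+\xi_0/\xi|<\varepsilon d(\eta)\}$. Outside $\Sigma$, it follows that
$$d^{-1}|\widehat{MV}|\le C\varepsilon^{-1}d\,|\widehat{YV}| .$$

If $\Sigma$ is not empty, pick $\eta_1\in\Sigma$ and put $d_1=d(\eta_1)$. Since $d$ is Lipschitz, every point of $\Sigma$ lies within $3\varepsilon d_1$ of $\eta_1$. Let
$$J=I\cap(\eta_1-3\varepsilon d_1,\ \eta_1+4\varepsilon d_1),\qquad J'=(\eta_1+3\varepsilon d_1,\ \eta_1+4\varepsilon d_1).$$
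Then $J'\subset I\setminus\Sigma$, and $d$ is comparable to $d_1$ on $J$. Poincaré's inequality gives
$$\int_J|\widehat{MV}|^2\le C\int_{J'}|\widehat{MV}|^2+C\varepsilon^2d_1^2\int_J|\partial_\eta\widehat{MV}|^2 .$$
Multiply by $d_1^{-18}$, combine with the bound outside $\Sigma$, and integrate over the frequencies. This proves (2.14).

Apply (2.14) to the components of $V=\chi R'$, with $\varepsilon=\Lambda^{-1/2}$. We have $MV=\chi R+M\chi\otimes R'$. By (2.9),
$$|d\,YV|\le|Z|+C\Lambda|R'|,\qquad|\partial_\eta MV|\le C\big(|S|+n|Z|+\Lambda|S'|+n\Lambda|R'|\big).$$
By (2.13), the norms of these two expressions are at most $C(1+A)\Lambda^{-1}m_n$ and $C(1+A)m_n$. Hence
$$[d^{-1}R]_{1/2}\le C(1+A).\tag{2.15}$$

*Step 5: the energy identity.* Let $\phi=\chi d^{-16}$ and $\Gamma=\gamma_1M_1+\gamma_2M_2$. Expand the identity $\int\partial_\eta(\phi\,R\cdot Q)=0$, using (2.9) and $M^nq_\eta=YR$. We obtain
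$$\int\phi\,S\cdot Q=-\int\phi_\eta\,R\cdot Q+\frac12\int(Y\phi)|R|^2-n\int\phi\,\big(YR'\cdot\Gamma Q'+\Gamma R'\cdot YQ'\big).$$
In the last product we move $Y$ onto $R'$ by two integrations by parts in $X$:
$$\int\phi\,\Gamma R'\cdot YQ'=\int\phi\,YR'\cdot\Gamma Q'+\int\big(\Gamma\phi\;YR'-Y\phi\;\Gamma R'\big)\cdot Q'.$$
Since $|YR'\cdot\Gamma Q'|\le C|Z||Q|$, it follows that
$$
\Big|\int\phi\,S\cdot Q\Big|\le C\|d^{-1}R\|\,\|Q\|+C\frac\Lambda L\big(\|R\|^2+\|Z\|\,\|Q\|\big)+C\frac{\Lambda^2}{L^2}\big(\|Z\|+\|R\|\big)\|Q'\|.
$$
By (2.13) and (2.15), the right-hand side is at most $CL^{-1/2}(1+A)^2m_n^2$.

By (2.15) and (2.11), both $[d^{-1}R]_0$ and $[S-\rho^2Q]_0$ are at most $CL^{-1/2}(1+A)$. Since $\rho^2$ is bounded below, we deduce that $[Q]_0^2\le CL^{-1/2}(1+A)^2$. Altogether,
$$A\le CL^{-1/4}(1+A).$$
Thus $A\le1$ if $L$ is large, independently of $n$. This proves (2.10).

Property (P′) now holds at all orders. Take $s=\frac12$ and use (2.8) on $|\eta|\le r/2$. There we obtain $|D^j\rho|+|D^jq|\le C^{j+1}j!^2$. Lemma 2.1(ii), with $a=\rho$ and $b=q$, concludes the proof. ∎

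### 2.5. Proof of Proposition 2.5

Here we take $I=(-r,r)$ with $r$ small, $M=D$ and $d=1$. We write
$$Y=\partial_t+u\partial_x,\qquad K=Y-w^2\partial_\sigma^2,\qquad J=\{r/2\le|\sigma|\le r\}.$$

We use the following result of Rothschild and Stein [19, Theorem 18], which sharpens Hörmander's theorem [18]. Let $\mathsf X_0,\mathsf X_1$ be smooth real vector fields, with weights 2 and 1. Suppose that their commutators of weight at most $m$ span the tangent space at each point. If $f$ and $(\mathsf X_1^2+\mathsf X_0)f$ are locally in $L^2$, then $f\in H^{2/m}_{\rm loc}$ and $\mathsf X_1^2f\in L^2_{\rm loc}$.

We have $-K=\mathsf X_1^2+\mathsf X_0$, with $\mathsf X_1=w\partial_\sigma$ and $\mathsf X_0=-Y-ww_\sigma\partial_\sigma$. Since $\mathsf X_1u=\sigma$ and $\mathsf X_1^2u=w$, the commutator $[\mathsf X_1,[\mathsf X_1,\mathsf X_0]]$ equals $-w\partial_x$ modulo $\partial_\sigma$. So we may take $m=4$. The closed graph theorem then gives, in $L^2$ norms,
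$$\|V_{\sigma\sigma}\|+\big\||D|^{1/2}V\big\|\le C\big(\|KV\|+\|V\|\big),\qquad V\in C_c^\infty(B_1\times I).\tag{2.16}$$

*Step 1: the induction.* We claim that, for $L$ large,
$$\|D^j\rho\|_s+\|D^jw\|_s+\|D^ju_{\sigma\sigma}\|_s+j\lambda\|D^ju\|_s\le m_j\qquad\text{for all }j>8\text{ and all }s.\tag{2.17}$$
This holds for $j<n_0$ if $L$ is large, because $m_j\ge\lambda^2$. Assume it for $j<n$, where $n\ge n_0$.

By interpolation in $\sigma$ and (2.7), $u$ has (P′). It follows that $\|D^j(u\rho)\|_s\le Cm_j$ for $j<n$. Indeed, for $j\geq n_0$ we apply Lemma 2.6 with $j$ in place of $n$, and for $j<n_0$ we use smoothness. The second equation of (2.6) now gives
$$\|D^jw_{\sigma\sigma}\|_s\le Cm_{j+1}\qquad\text{for }j+1<n .$$
Using (2.7) again, we obtain
$$|D^jw|_s+|D^jw_\sigma|_s\le Cm_{j+3}\qquad\text{for }j+3<n.\tag{2.18}$$
In particular, $w$ has (P′).

Set
$$U=D^nu,\qquad R=D^n\rho,\qquad W=D^nw,\qquad A=[R]_0+[W]_0+[U_{\sigma\sigma}]_0+[U]_1 .$$
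We must show that $A\le1$. The induction hypothesis gives $[D^{n-1}u]_3\le2$. The $G^2$ assumption for $\sigma\neq0$ gives, for large $L$,
$$|U|+|U_\sigma|+|U_{\sigma\sigma}|+|W_\sigma|\le C^{n+1}n!^2\le\Lambda^{-2}m_n\qquad\text{on }B_1\times J.\tag{2.19}$$

Apply $D^n$ to (2.6) and to $\rho w=1$. This gives
$$
\begin{aligned}
&U_\sigma=\sigma R, &&W=-w^2R+F_0,\\
&YU=W-\sigma W_\sigma+F_1,\qquad&&KU=2wu_{\sigma\sigma}W+F_2,\\
&YR=-\rho U_x-W_{\sigma\sigma}+F_3 .
\end{aligned}\tag{2.20}
$$
To bound the remainders, we use Lemma 2.6 with $N=n$ for $\rho w$ and $u_{\sigma\sigma}w^2$, and with $N=n+1$ for $u^2$ and $\rho u$. In the last two products, the terms with one factor of order exactly $n$ are $O(n|U|)$ and $O(n|U|+n|R|)$ respectively. Hence
$$[F_0]_0+[F_1]_0+[F_2]_0+[F_3]_{-1}\le CL^{-1}(1+A).\tag{2.21}$$

*Step 2: an indefinite energy.* Since $\sigma R=U_\sigma$, equations (2.20) give
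$$Y(U\cdot R)=R\cdot W-\partial_\sigma(U\cdot W_\sigma)-\frac\rho2\,\partial_x|U|^2+F_1\cdot R+F_3\cdot U .$$
The density $U\cdot R$ has no sign, but
$$R\cdot W=-w^2|R|^2+F_0\cdot R .$$
Multiply by $\chi$ and integrate over $B_{s'}\times I$. The boundary terms at $\sigma=\pm r$ are controlled by (2.19). We obtain
$$\|R\|_s^2\le C\frac\Lambda L\|U\|\big(\|R\|+\|U\|\big)+C\big(\|F_0\|+\|F_1\|\big)\|R\|+C\|F_3\|\,\|U\|+C\Lambda^{-4}m_n^2 .$$
The right-hand side is at most $CL^{-1}(1+A)^2m_n^2$. Thus
$$[R]_0+[W]_0\le CL^{-1/2}(1+A).\tag{2.22}$$

*Step 3: the gain for $U$.* Fix $\zeta\in C_c^\infty(I)$ with $\zeta=1$ on $|\sigma|\le r/2$, and let $V=\chi\zeta U$. By (2.19)–(2.22),
$$\|KV\|+\|V\|\le C\Big(\|W\|+\|F_2\|+\frac\Lambda L\|U\|+\Lambda^{-2}m_n\Big)\le CL^{-1/2}(1+A)m_n .$$
Together with (2.16) and (2.19), this gives $[U_{\sigma\sigma}]_0\le CL^{-1/2}(1+A)$.

Next, split $V$ at the tangential frequency $\mu=L^{-1/3}\Lambda^2$. For the low frequencies, write
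$$V=D(\chi\zeta D^{n-1}u)-\zeta\,D\chi\otimes D^{n-1}u .$$
We find
$$\|V\|\le\mu^{-1/2}\big\||D|^{1/2}V\big\|+C(\mu+\Lambda)\|D^{n-1}u\|\le CL^{-1/3}(1+A)\Lambda^{-1}m_n .$$
By (2.19), $[U]_1\le CL^{-1/3}(1+A)$. Altogether $A\le CL^{-1/3}(1+A)$. So $A\le1$ for large $L$, independently of $n$, and (2.17) is proved.

By (P′) and (2.18), the functions $u$, $w$, $w_\sigma$ satisfy (2.1) with $k=0$ on $B_{1/2}\times I$. So does $\rho=1/w$. Finally, $a=(u,\rho)$ and $b=w_\sigma$ solve a system of the form (2.2):
$$u_\sigma=\sigma\rho,\qquad\rho_\sigma=-\rho^2b,\qquad b_\sigma=-\rho_t-(u\rho)_x .$$
Lemma 2.1(ii) concludes the proof. ∎

## 3. Unique continuation from the wall

We now remove all assumptions on the profiles.

**Theorem 3.1.** *Let $(u_1,v_1)$ and $(u_2,v_2)$ be smooth solutions of (1.1) on $\mathcal O\times[0,h)$, with the same $P,\beta\in G^2(\mathcal O)$. Let $\tau_1,\tau_2$ be their wall shears.*

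*(a) If $\tau_1=\tau_2$ on $\mathcal O$, then $(u_1,v_1)=(u_2,v_2)$ on $\mathcal O\times[0,h)$.*

*(b) If $\tau_1=\tau_2\ne0$ on a measurable set $\mathcal E\subset\mathcal O$, then the two solutions coincide on $\{X\}\times[0,h)$ for almost every $X\in\mathcal E$.*

The next two lemmas show that the equation itself makes degenerate critical points rare. They use only the smoothness of $P$ and $\beta$.

**Lemma 3.2.** *Let $(u,v)$ be a smooth solution of the differential equations in (1.1) on $B\times I$, where $B$ is a disc centred at $X_0$ and $I$ is an open interval. If $u_y(X_0,\cdot)$ vanishes to infinite order at some $y_0\in I$, then $u(X_0,\cdot)$ is constant on $I$.*

*Proof.* Write $X_0=(t_0,x_0)$. Let $x(t)$ be the path of a free particle in the pressure field:
$$\ddot x=-P(t,x),\qquad x(t_0)=x_0,\qquad\dot x(t_0)=u(X_0,y_0).$$
Put $f(t,y)=u(t,x(t),y)-\dot x(t)$. Then $f_t=u_t+\dot xu_x+P$, and (1.1) gives
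$$f_t-f_{yy}+v\,f_y+u_x\,f=0,$$
where $v$ and $u_x$ are evaluated at $(t,x(t),y)$. This is a linear heat equation in one space variable, with locally bounded lower-order coefficients.

For such an equation, a solution whose profile at time $t_0$ vanishes to infinite order at an interior point vanishes identically at that time [1]. The profile $f(t_0,\cdot)$ vanishes to infinite order at $y_0$. Hence $f(t_0,\cdot)=0$. ∎

**Lemma 3.3.** *Let $(u,v)$ be a smooth solution of (1.1). For almost every $X\in\mathcal O$, either $u(X,\cdot)\equiv0$, or all critical points of $u(X,\cdot)$ in $(0,h)$ are nondegenerate.*

*Proof.* Suppose that $u(X,\cdot)\not\equiv0$ has a degenerate critical point. Since $u(X,0)=0$, Lemma 3.2 shows that $\omega(X,\cdot)$ vanishes there to some finite order $k\ge2$.

The set $\{\partial_y^{k-1}\omega=0,\ \partial_y^k\omega\neq0\}$ is a countable union of smooth graphs $y=\theta(X)$. It therefore suffices to show that, for each $k$ and each such graph, the set
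$$\mathcal N=\{X:\ \partial_y^j\omega(X,\theta(X))=0\ \text{ for all }j<k\}$$
has measure zero.

If it does not, take a density point of $\mathcal N$. At that point the functions $X\mapsto\partial_y^j\omega(X,\theta(X))$, $j<k$, have zero gradient. For $j\le k-2$, the chain rule then gives $D\partial_y^j\omega=0$ at the corresponding point of the graph. Now differentiate
$$\omega_{yy}=\omega_t+u\omega_x+v\omega_y$$
$k-2$ times in $y$. Every term on the right vanishes at this point. So $\partial_y^k\omega=0$ there, a contradiction. ∎

*Proof of Theorem 3.1.* We begin with (b). At almost every $X\in\mathcal E$, all derivatives of $\tau_1-\tau_2$ vanish, and the alternative of Lemma 3.3 holds for both solutions. Fix such an $X$.

Neither profile is identically zero, because $\tau_i(X)\neq0$. By Theorem 2.2, $u_i(X,\cdot)$ and $v_i(X,\cdot)$ are analytic on $[0,h)$. Their Taylor series at $y=0$ are determined by those of $P$, $\beta$ and $\tau_i$ at $X$, so they are the same for $i=1,2$. This proves (b).

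For (a), write $\tau$ for the common wall shear. Consider the open sets
$$\mathcal O_1=\{\tau\ne0\},\qquad\mathcal O_2=\operatorname{int}\{\tau=0\}\cap\{P\neq0\},\qquad\mathcal O_3=\operatorname{int}\{\tau=P=0\}.$$
Their union is dense in $\mathcal O$.

On $\mathcal O_1$, the profiles agree almost everywhere by (b).

On $\mathcal O_2$, the equation gives $\partial_y^2u_i(X,0)=P(X)\neq0$. By Lemma 3.3 and the second case of Theorem 2.2, both profiles are analytic on $[0,h)$ for almost every $X\in\mathcal O_2$. They have the same Taylor series at the wall, so they agree.

On $\mathcal O_3$, the formal solution with data $(0,0,\beta)$ is $(u,v)=(0,\beta)$. Extending $(u_i,v_i)$ by $(0,\beta)$ for $y<0$ therefore gives smooth solutions. Lemma 3.2 yields $u_1=u_2=0$ above $\mathcal O_3$.

By continuity, $u_1=u_2$ everywhere. Then $v_1=v_2$, since $v_i=\beta-\int_0^y\partial_xu_i$. ∎

**Remark 3.4.** By Lemma 2.1(i), any three functions $P,\beta,\tau\in G^2$ are locally the data of a solution. So none of them can be omitted from the hypotheses. Since $G^2$ contains functions with compact support, two local solutions may also agree above an open set and differ above points arbitrarily close to it. We do not know whether Theorem 3.1 remains true when $P$ and $\beta$ are merely smooth.

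## 4. Application to approximate controllability

Let $\mathcal O=(0,T)\times(0,\ell)$ and $Y=\partial_t+\eta\partial_x$. Consider a monotone flow over a flat plate, with $P=0$ and outer velocity $1$. In Crocco variables it is given by a function $w\in C^\infty(\overline{\mathcal O}\times[0,1))$ such that
$$Yw=w^2w_{\eta\eta},\qquad w_\eta|_{\eta=0}=\beta .$$
Throughout this section we assume that
$$\beta\in G^2(\mathcal O),\qquad0<w\le C,\qquad|Dw|+|D^2w|\le Cw.\tag{4.1}$$
The diffusion coefficient $w^2$ may vanish at $\eta=1$ at any rate. The Blasius flow away from the leading edge and the asymptotic suction profile $w=c(1-\eta)$ satisfy (4.1). We do not require the flow to be steady or analytic.

With $\rho=1/w$, the equation reads $Y\rho=-w_{\eta\eta}$. Let $g$ be a perturbation of the suction. The linearized problem for the perturbation $z$ of $w$ is
$$
\begin{cases}
Y(\rho^2z)-z_{\eta\eta}=0&\text{in }\mathcal O\times(0,1),\\
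z_\eta=g&\text{for }\eta=0,\\
z=0&\text{for }\eta=1,\ \text{for }x=0,\ \text{and for }t=0 .
\end{cases}\tag{4.2}
$$

### 4.1. Well-posedness of (4.2)

By (4.1), the weights $\rho(X,\cdot)$, $X\in\overline{\mathcal O}$, are comparable to each other. Hence
$$\mathcal V=\{e\in H^1(0,1):\ e(1)=0,\ \rho(X,\cdot)\,e\in L^2(0,1)\}$$
is a Hilbert space that does not depend on $X$. By Hardy's inequality, $C_c^\infty([0,1))$ is dense in it.

Let $\mathcal Z$ be the space of those $z\in H^1(\mathcal O;\mathcal V)$ that vanish near $\{t=0\}\cup\{x=0\}$. For $z\in\mathcal Z$, define $\mathcal Lz\in L^2(\mathcal O;\mathcal V')$ by
$$\langle\mathcal Lz,e\rangle=\int_0^1\big(Y(\rho^2z)\,e+z_\eta e_\eta\big)\,d\eta .$$
A solution of (4.2) is an element $z\in\mathcal Z$ such that $\langle\mathcal Lz,e\rangle=-g\,e(0)$ for all $e\in\mathcal V$.

**Proposition 4.1.** *Assume (4.1). For every $g\in C_c^\infty(\mathcal O)$, problem (4.2) has a unique solution $z_g$. Moreover, every $z\in\mathcal Z$ satisfies*
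$$\|(\rho z)(T)\|_{L^2((0,\ell)\times(0,1))}+\|z\|_{L^2(\mathcal O;\mathcal V)}\le C\|\mathcal Lz\|_{L^2(\mathcal O;\mathcal V')}.\tag{4.3}$$

*Proof.* We have
$$Y(\rho^2z)\,z=\tfrac12Y(\rho^2z^2)+\rho(Y\rho)z^2,\qquad|Y\rho|\le C\rho .$$
Integrate against $e^{-2kt}$, and drop the boundary term at $x=\ell$, which is nonnegative. This gives
$$\frac{e^{-2kT}}2\|(\rho z)(T)\|_{L^2}^2+\int e^{-2kt}\big((k-C)\rho^2z^2+z_\eta^2\big)\le\int_{\mathcal O}e^{-2kt}\langle\mathcal Lz,z\rangle.\tag{4.4}$$
Taking $k$ large yields (4.3), and hence uniqueness.

For existence, use Galerkin approximations $z^N$ with a basis $e_i\in C_c^\infty([0,1))$. Their coefficients solve a symmetric hyperbolic system in $(t,x)$ with smooth coefficients. The matrices of $\partial_t$ and $\partial_x$ are $(\int\rho^2e_ie_j)$ and $(\int\eta\rho^2e_ie_j)$, and both are positive definite. With zero data at $t=0$ and $x=0$, the solution is therefore smooth. It vanishes in a neighbourhood of these two sides that depends only on $g$.

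The derivatives $Dz^N$ solve the same Galerkin equations, with right-hand side
$$-Dg\;e(0)-\int_0^1Y\big((D\rho^2)z^N\big)\,e\,d\eta .$$
By (4.1), $|Y((D\rho^2)z^N)|\le C\rho^2(|z^N|+|Dz^N|)$. Apply (4.4) to $z^N$ and to $Dz^N$, and take $k$ large. This bounds $z^N$ in $H^1(\mathcal O;\mathcal V)$. Any weak limit is a solution. ∎

### 4.2. Approximate controllability

**Theorem 4.2.** *Assume (4.1). Let $0\le T_0<T$ and $0\le x_1<x_2\le\ell$, and set*
$$\mathcal O_0=(T_0,T)\times(x_1,x_2),\qquad\Omega_0=(x_1,x_2)\times(0,1).$$
*For every $z_T$ with $\rho(T)z_T\in L^2(\Omega_0)$ and every $\varepsilon>0$, there is $g\in C_c^\infty(\mathcal O_0)$ such that*
$$\big\|\rho(T)\,(z_g(T)-z_T)\big\|_{L^2(\Omega_0)}\le\varepsilon .$$

*Proof.* Let $\varphi_T$ be orthogonal in $L^2(\Omega_0;\rho(T)^2dx\,d\eta)$ to all the states $z_g(T)$ with $g\in C_c^\infty(\mathcal O_0)$. We must show that $\varphi_T=0$.

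By (4.3) and the Hahn–Banach theorem, there is $\varphi\in L^2(\mathcal O;\mathcal V)$ such that
$$\int_{\Omega_0}\rho(T)^2z(T)\,\varphi_T=\int_{\mathcal O}\langle\mathcal Lz,\varphi\rangle\qquad\text{for all }z\in\mathcal Z.\tag{4.5}$$
Thus $\varphi$ is a weak solution of the adjoint problem. Taking $z=z_g$ shows that $\varphi(\cdot,0)=0$ on $\mathcal O_0$. We now continue this vanishing upwards.

Fix a disc $B$ with $\overline B\subset\mathcal O_0$, and fix $\eta_*<1$. The functions $\rho$ and $q=\beta-w_\eta$ solve (2.5), and $q=0$ at the wall. By Proposition 2.4 and compactness, $\rho$ satisfies (2.1) on $B\times[0,\eta_*]$.

Let $\psi$ be of Gevrey order $3/2$, with compact support in $B$. Such functions are dense in $L^2(B)$. After multiplication by a nonzero constant, $|D^\alpha\psi|\le|\alpha|!^2$ for all $\alpha$. By Lemma 2.1(i) there is $\delta>0$, independent of $\psi$ and of $\eta_1\in(0,\eta_*]$, such that the problem
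$$z_{\eta\eta}=Y(\rho^2z),\qquad z|_{\eta=\eta_1}=0,\qquad z_\eta|_{\eta=\eta_1}=\psi$$
has a smooth solution for $\max(0,\eta_1-\delta)\le\eta\le\eta_1$. Each term of its power series vanishes for $X\notin\operatorname{supp}\psi$, and hence so does $z$.

Suppose that $\varphi=0$ on $B\times[0,\eta_0]$, and let $\eta_0<\eta_1\le\min(\eta_0+\delta,\eta_*)$. Keep the above solution $z$ on $[\eta_0,\eta_1]$. Extend it by $0$ for $\eta>\eta_1$, and by $z(X,\eta_0)$ for $\eta<\eta_0$. Then $z\in\mathcal Z$ and $z(T)=0$, so (4.5) gives
$$0=\int_B\int_{\eta_0}^{\eta_1}\big(z_{\eta\eta}\varphi+z_\eta\varphi_\eta\big)\,d\eta\,dX=\int_B\psi(X)\,\varphi(X,\eta_1)\,dX .$$
Hence $\varphi(\cdot,\eta_1)=0$ on $B$. Starting from $\eta_0=0$, we reach $\eta_*$ in finitely many steps. Since $B$ and $\eta_*$ are arbitrary, $\varphi=0$ on $\mathcal O_0\times(0,1)$.

Finally, take $z\in C_c^\infty((T_0,T]\times\Omega_0)$ in (4.5). The right-hand side vanishes, and therefore $\varphi_T=0$. ∎

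**Remark 4.3.** For $(x_1,x_2)=(0,\ell)$, Theorem 4.2 gives approximate controllability of the whole linearized layer in arbitrarily short time. For a shorter interval, some restriction on the target region is necessary, because $z_g$ vanishes upstream of $x_1$. The theorem makes no assertion about the region downstream of $x_2$.
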